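# Simultaneously Sparse and Low-Rank Matrix Reconstruction at the Degrees-of-Freedom Limit via Nonseparable Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix that is both sparse and low-rank can have far fewer degrees of freedom than either structure suggests. Chen proposed a nonseparable latent-space cost for such matrices. Its global-minimum theorem requires $p>\max\{s,mr\}$ noiseless measurements of an $n\times m$ matrix with $s$ nonzero entries and rank $r$, and so gains nothing from the joint structure. This paper shows that the cost itself can fail below this level, and sometimes above it. A smooth replacement is then constructed, with a single log-determinant and no trade-off weights. Let $d$ be the dimension of the intersection of the sparse and low-rank tangent spaces at the unknown matrix, so that $d\le\min\{s,\,r(k_1+k_2-r)\}$ for $k_1$ nonzero rows and $k_2$ nonzero columns. Global minimization of the new cost recovers any given matrix from $d+1$ generic measurements, and all such matrices at once from $2d$, with error proportional to the noise level. Neither the rank nor the sparsity is supplied, and neither count can be lowered for this class. With $d+1$ measurements, the guarantee extends to all stationary points below a fixed cost level, and to a locally initialized algorithm with closed-form updates.**

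## I. Introduction

Matrices arising in hyperspectral imaging, sparse phase retrieval and blind deconvolution are often sparse and of low rank together. The two structures should allow reconstruction from fewer measurements than either needs alone. Consider the model

$$y=Ax_\star+e,\qquad x_\star=\mathrm{vec}[X_\star],\tag{1}$$

where $X_\star\in\mathbb R^{n\times m}$ ($m\le n$) has $s$ nonzero entries and rank $r$, $A\in\mathbb R^{p\times nm}$, and $e$ is noise. A rank-$r$ matrix supported on a $k_1\times k_2$ submatrix has $r(k_1+k_2-r)$ degrees of freedom. Combinations of the usual convex penalties do not attain this order [2].

To get past this barrier, Chen [1] introduced a nonconvex and nonseparable cost modeled on sparse Bayesian learning (SBL) [3], [4]. The main result [1, Theorem 2] asserts that, for $e=0$ and vanishing noise parameter $\lambda$, its global minimum solves

$$\min_X\ \alpha\|X\|_0+\beta m\,\mathrm{rank}[X]\quad\text{s.t.}\quad Ax=y,\tag{2}$$

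provided that any $p$ columns of $A$ are independent and the solution satisfies

$$p>\max\{s,mr\}.\tag{3}$$

For a full $k\times k$ block, (3) asks for more than $k^2$ measurements, whereas there are fewer than $2rk$ degrees of freedom.

In this paper the gap is closed, for every support pattern. Each matrix is assigned a number $d=d(X_\star)$ satisfying

$$d\le\min\{s,\ r(k_1+k_2-r)\}.\tag{4}$$

A new latent-space cost is constructed whose only parameter is $\lambda$. The main result, Theorem 2, shows that its minimizers satisfy

$$\|\hat X-X_\star\|_F\le C\sqrt\lambda\quad\text{when }\|e\|=O(\sqrt\lambda).$$

This holds for any fixed $X_\star$ and almost every $A$ if $p\ge d+1$. For almost every $A$, it also holds for all $X_\star$ with $p\ge2d$. Theorem 3 shows that both counts are optimal, and Theorem 1 shows why the cost of [1] has to be changed. Theorems 4 and 5 treat stationary points and an algorithm. The constant $C$ depends on $A$ and $X_\star$ and is not explicit, and global minimization is not claimed to be tractable.

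Section II reviews earlier work. Section III constructs and analyzes the cost, and Section IV derives the algorithm. Examples and conclusions follow in Sections V and VI.

A lower-case letter denotes the column-wise vectorization of the corresponding matrix. The symbols $\|\cdot\|$, $|\cdot|$ and $\mu_i[\cdot]$ denote the Euclidean or spectral norm, the determinant or absolute value, and the $i$th largest eigenvalue. $P_E$ is the orthogonal projector onto $E$, and $t_+=\max\{t,0\}$. "Almost every" refers to Lebesgue measure. Positive constants $c,C$ may change from line to line, but never depend on $\lambda$, $e$ or the latent variables.

## II. Background

### A. Related Work on the Joint Model

Oymak et al. [2] recover a block-supported matrix from $O(r(k_1+k_2)\log n)$ Gaussian measurements using discontinuous penalties. For a *known* model set, one measurement more than its dimension suffices for generic identification [5], [6], so this identifiability count is not new.

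The closest stability result is due to Li, Lee and Bresler [7]. They use least squares constrained to a bounded set with prescribed $(r,k_1,k_2)$. They need $p>r(k_1+k_2-r)+1$ for one matrix and $p>2r(k_1+k_2-r)+1$ for all matrices. Their error bound is a fractional power of the noise level, with explicit constants. Theorem 2 gives a linear bound from slightly fewer measurements, without a model set. It also adapts to zeros inside the block, which can reduce the count by a factor of order $r$.

Among continuous penalties, Maly [8] bounds the error of global minimizers of a factorized functional. Kümmerle and Maly [9] prove local quadratic convergence of reweighted least squares under a restricted isometry property, given the rank and row sparsity. They also note that [1] has no convergence guarantee in the optimal sampling regime. Krämer [10] studies a separable log-determinant for rank alone. Efficient methods for specially designed measurements appear in [11], [12], and [13] is a recent survey.

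Several ingredients below are borrowed. The two tangent spaces are those of [14]. Adding precision matrices comes from [1], and a Kronecker-sum covariance appears in the symmetrized rank minimization method of [15]. Lemma 1 is an estimate of a kind familiar from stratification theory [16]. The proof of Theorem 4 follows the idea of the semialgebraic Sard theorem [17].

### B. Sparse Bayesian Learning and Chen's Cost

With prior $\mathcal N(0,\Phi)$ and noise variance $\lambda$, the posterior mean is

$$\hat x=\Phi A^T(\lambda I+A\Phi A^T)^{-1}y.\tag{5}$$

It attains the minimum in the standard identity

$$y^T(\lambda I+A\Phi A^T)^{-1}y=\min_x\ \lambda^{-1}\|y-Ax\|^2+x^T\Phi^{-1}x.\tag{6}$$

Let $\Gamma\in\mathbb R^{nm\times nm}$ be diagonal, $\Psi\in\mathbb R^{n\times n}$, and $\bar\Psi=I_m\otimes\Psi$. Chen uses the covariance $\Phi_0=(\Gamma^{-1}+\bar\Psi^{-1})^{-1}$ and the cost

$$L_0=y^T(\lambda I+A\Phi_0A^T)^{-1}y+\alpha\log|\lambda I+A\Gamma A^T|+\beta\log|\lambda I+A\bar\Psi A^T|.\tag{7}$$

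All latent matrices in this paper are positive definite. A point whose cost is within $\kappa>0$ of the infimum is called a *$\kappa$-minimizer*. Results for $\kappa$-minimizers cover attained minima and minimizing sequences. They also cover singular minimizers, understood by adding $\varepsilon I$ and letting $\varepsilon\downarrow0$.

### C. Semialgebraic Sets

The following standard facts are used [18], [19].

**(S1)** Sets and maps defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S2)** A semialgebraic set has a null boundary, so it is null or contains a ball. In $\mathbb R$ it is a finite union of points and intervals. A semialgebraic function on an open set is $C^1$ outside a relatively closed, null, semialgebraic set.

**(S3)** A semialgebraic function $f(t)$ either vanishes for all small $t>0$, or satisfies $f(t)\sim c_0t^a$ and $tf'(t)/f(t)\to a$ as $t\downarrow0$, for some $c_0\ne0$ and $a\in\mathbb Q$.

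## III. Nonseparable Regularization at the Degrees-of-Freedom Limit

This section identifies the obstruction in (7), removes it, and analyzes the global minimum of the resulting cost.

### A. The Limitation of Two Log-Determinants

The target (2) is already unsuitable for small $p$. If $p<s$ and $p\le rn$, then for almost every $A$ there is a feasible matrix with at most $p$ nonzero entries, all in the first $r$ columns. It has a smaller objective than $X_\star$. The next result concerns the cost (7) itself.

**Theorem 1:** Let $e=0$, $X_\star\ne0$ and $\alpha,\beta>0$. Suppose that an integer $1\le j<p$ satisfies

$$m(n-jm)>p-j,\qquad \beta j>\omega:=\alpha(p-s)_++\beta(p-mr)_+.$$

For almost every $A$, there is a neighborhood of $X_\star$ which, for each $\kappa$ and all small $\lambda$, contains no estimate produced by a $\kappa$-minimizer of $L_0$.

*Proof:* We may take $A$ to be standard Gaussian. Its restriction to $x_\star^\perp$ is independent of $y$. Rotate $\mathbb R^p$ so that $y$ lies on the first axis. The cost is unchanged, and the restriction remains standard Gaussian.

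View the last $j$ rows of $A$ as $n\times m$ matrices, and let $U\subseteq\mathbb R^n$ be the orthogonal complement of all their columns. These rows vanish on the space $E$ of matrices with columns in $U$. Moreover,
$$\dim(E\cap x_\star^\perp)\ge m(n-jm)-1\ge p-j.$$
The first $p-j$ rows are therefore almost surely independent on $E$. Hence $A(E)$ has dimension $p-j$ and contains $y$. Taking $\Gamma=I$ and $\Psi=P_U+\lambda I$, and using (6), gives
$$\inf L_0\le\beta j\log\lambda+C\qquad(\lambda\le1).$$

Almost surely, $A\,\mathrm{Diag}[x_{\star,i}^2]A^T$ has rank $\min\{s,p\}$ and $A(I_m\otimes X_\star X_\star^T)A^T$ has rank $\min\{mr,p\}$. The corresponding eigenvalues stay above some $c>0$ when $X_\star$ is replaced by any matrix in a small neighborhood.

Suppose that $\hat X$ lies in this neighborhood, and let $q_0$ be the first term of (7). By (6), $(1+q_0)\Gamma\succeq\mathrm{Diag}[\hat x_i^2]$ and $(1+q_0)\Psi\succeq\hat X\hat X^T$. Thus
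$$L_0\ge q_0-C\log(1+q_0)-C+\omega\log\lambda\ge\omega\log\lambda-C.$$
Since $\beta j>\omega$, the excess over the infimum tends to infinity as $\lambda\downarrow0$. ■

With $j=1$, the cost (7) fails for all weights whenever $2\le p\le\min\{s,mr,m(n-m)\}$.

It can also fail under (3). Take $(n,m,p,s,r)=(10,3,4,3,1)$, $\alpha=\beta$ and $j=3$. For almost every $A$, all hypotheses of [1, Theorem 2] hold. Every other feasible matrix has at least four nonzero entries, so $X_\star$ uniquely solves (2). Yet it is not recovered, and that theorem does not hold as stated. Its proof counts $m\,\mathrm{rank}[\Psi]$ nonzero eigenvalues in $A\bar\Psi A^T$, which independence of any $p$ columns does not ensure.

### B. A New Cost Function

Each log-determinant in (7) measures one structure. A joint cost should instead count the directions that preserve both.

**Definition 1:** For $X\in\mathbb R^{n\times m}$, let
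$$\Omega(X)=\{Z:Z_{ij}=0\text{ whenever }X_{ij}=0\},$$
$$T(X)=\{MX+XN:M\in\mathbb R^{n\times n},\ N\in\mathbb R^{m\times m}\}.$$
Put $V(X)=\Omega(X)\cap T(X)$ and $d(X)=\dim V(X)$.

Clearly $d(X)\le\|X\|_0$. Let $X_b$ be the $k_1\times k_2$ submatrix formed by the nonzero rows and columns. Restriction embeds $V(X)$ in $T(X_b)$, which has dimension $r(k_1+k_2-r)$. This proves (4). The embedding is onto if $X_b$ has no zero entry. Restricting to each block similarly shows that $d$ is additive over block-diagonal sums.

Introduce a third latent matrix $\Theta\in\mathbb R^{m\times m}$. Write $\bar\Theta=\Theta\otimes I_n$ and $\theta=(\Gamma,\Psi,\Theta)$, and define

$$\Phi^{-1}=\Gamma^{-1}+\bar\Psi^{-1}+\bar\Theta^{-1},\qquad K^{-1}=\Gamma^{-1}+(\bar\Psi+\bar\Theta)^{-1},\qquad S=AKA^T.\tag{8}$$

The proposed cost is

$$L(\theta)=y^T(\lambda I+A\Phi A^T)^{-1}y+\log|\lambda I+S|,\tag{9}$$

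and the estimate $\hat X$ is given by (5). As in [1], this is a maximum a posteriori problem with an improper hyperprior, here $|\lambda I+A\Phi A^T|^{1/2}|\lambda I+S|^{-1/2}$.

The matrix $\Phi$ makes the latent variables cover the support, column space and row space of the estimate. The sum $\bar\Psi+\bar\Theta$ then covers $T$, and $K$ covers $\Omega\cap T$.

Write $L=q+\log D$, where $q=q(\theta,\lambda)$ is the first term of (9) and $D=D(\theta,\lambda)=|\lambda I+S|$. Let $q_\star$ be $q$ with $y$ replaced by $Ax_\star$. If $\|e\|^2\le\kappa\lambda$, then

$$q\le2q_\star+2\kappa,\qquad q_\star\le2q+2\kappa.\tag{10}$$

### C. Analysis of the Cost Function

The analysis has two parts. For generic $A$, an estimate that fits the data but is far from $X_\star$ forces $S$ to be nondegenerate. Minimization, on the other hand, forces $p-d$ eigenvalues of $S$ to be $O(\lambda)$.

Define
$$\mathcal B(X)=\{Z=MX+XN:\ \|M\|,\|N\|\le1,\ |Z_{ij}|\le|X_{ij}|\text{ for all }i,j\},$$
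$$h_X(w)=\max_{Z\in\mathcal B(X)}|w^TAz|.$$
The compact set $\mathcal B(X)$ contains $X$ and lies in $V(X)$.

For $Z\in\mathcal B(X)$ we have $z^T\Gamma^{-1}z\le x^T\Gamma^{-1}x$. Also, $z^T(\bar\Psi+\bar\Theta)^{-1}z$ is the minimum of $z_1^T\bar\Psi^{-1}z_1+z_2^T\bar\Theta^{-1}z_2$ over $z_1+z_2=z$. It is therefore at most
$$\|\Psi^{-1/2}XN\|_F^2+\|MX\Theta^{-1/2}\|_F^2\le x^T(\bar\Psi^{-1}+\bar\Theta^{-1})x.$$
Hence $z^TK^{-1}z\le x^T\Phi^{-1}x$. The Cauchy–Schwarz inequality and (6) give, for every $\theta$,

$$h_{\hat X}(w)^2\le q\,w^TSw,\qquad \|A(\hat x-x_\star)\|\le\sqrt{\lambda q}+\|e\|.\tag{11}$$

The entries and singular values of a competing matrix may vanish at many different rates. The first lemma handles all such rates together.

**Lemma 1:** Let $f$ be semialgebraic on $O\times(0,1)$, where $O\subset\mathbb R^k$ is an open ball. For almost every $u\in O$ there is $C_u$ such that, for all small $t$, $f$ is $C^1$ near $(u,t)$ and
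$$\|\nabla_uf(u,t)\|\le C_u|f(u,t)|.$$

*Proof:* Take the union of the exceptional set in (S2) and the boundary of $\{f=0\}$. By Fubini's theorem, its fiber over almost every $u$ is null, hence finite. Fix such a $u$. If $f(u,t)=0$ for all small $t$, then $f$ vanishes near these points and the claim holds.

Otherwise, suppose that some $\partial_{u_i}f/f$ is unbounded as $t\downarrow0$. By (S3), there is an integer $\ell$ such that, for all $0<t<1/\ell$, $f$ is $C^1$ near $(u,t)$ and
$$t^\ell\le|f|\le t^{-\ell},\qquad|\partial_{u_i}f|\ge t^{-1/\ell}|f|.$$
Let $E_{i,\ell}$ be the semialgebraic set of all $u$ with this property. Suppose it contains a segment of length $\eta>0$ in the $i$th direction. Along the segment, $\partial_{u_i}\log|f|$ has constant sign. Integration gives $\eta t^{-1/\ell}\le2\ell\log(1/t)$ for all small $t$, which is impossible. By (S2), each of the countably many sets $E_{i,\ell}$ is null. ■

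The next inequality is the central step. It holds for all matrices, with no restriction on support, rank or norm.

**Lemma 2:** (a) Fix $X'$. For almost every $A$ there is $c>0$ such that, for all $X$ and all unit $w\in\mathbb R^p$,
$$\|A(x-x')\|+h_X(w)\ge c\|x-x'\|.\tag{12}$$

(b) For almost every $A$ there is $c>0$ such that, for all $X,X'$ and all unit $w$,
$$\|A(x-x')\|+h_X(w)+h_{X'}(w)\ge c\|x-x'\|.\tag{13}$$

*Proof:* Consider (b). The set of $A$ for which it fails is semialgebraic. If it is not null, it contains a ball $O$. By (S1), select $X,X'$ and a unit vector $w$, semialgebraically in $(A,t)\in O\times(0,1)$, such that

$$\|\rho\|+h_X(w)+h_{X'}(w)<t\delta,\qquad \rho=A(x-x'),\quad\delta=\|x-x'\|>0.\tag{14}$$

Also select full singular value decompositions of $X$ and $X'$. Write the first as $X=U_1\Sigma U_2^T$.

Apply Lemma 1 to every entry of $\rho$, $X$, $X'$ and the six factors. Fix an $A\in O$ at which all its conclusions hold. For each small $t$, let a dot denote differentiation in $A$ along
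$$\dot A=w(x-x')^T/\delta,$$
which has unit Frobenius norm. Each listed entry $f$ satisfies $|\dot f|\le C|f|$, with $C$ independent of $t$.

In particular, $|\dot X_{ij}|\le C|X_{ij}|$, the matrices $\dot U_1,\dot U_2$ are bounded, and $\dot\Sigma=\Delta\Sigma$ for a bounded diagonal $\Delta$. Since
$$\dot X=(\dot U_1U_1^T+U_1\Delta U_1^T)X+X(U_2\dot U_2^T),$$
we have $\dot X\in C\mathcal B(X)$. Likewise $\dot X'\in C\mathcal B(X')$, and $\|\dot\rho\|\le C\|\rho\|$.

The product rule gives $\dot\rho=\delta w+A\dot x-A\dot x'$. Taking the inner product with $w$ and using (14),
$$\delta\le C\big(\|\rho\|+h_X(w)+h_{X'}(w)\big)<Ct\delta.$$
This is false for small $t$, which proves (b). In (a), $X'$ is constant and $\dot x'=0$, so the same proof works without $h_{X'}$. ■

The next two lemmas hold for every $A$. Throughout, $d=d(X_\star)$. Define

$$\theta(X,\eta)=\big(\mathrm{Diag}[x_i^2]+\eta^2I,\ XX^T+\eta^2I,\ X^TX+\eta^2I\big).\tag{15}$$

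**Lemma 3:** Let $p>d$, $\|X_0-X_\star\|_F\le\eta\le1$ and $0<\lambda\le\eta^2$. At $\theta(X_0,\eta)$,
$$q_\star\le Q:=2(nm+n+m)+6,\qquad D\le C\eta^{2(p-d)},$$
where $C$ depends only on $A$ and $X_\star$.

*Proof:* We have $x_0^T\Phi^{-1}x_0\le nm+n+m$ and $\Phi^{-1}\preceq3\eta^{-2}I$. By (6), $q_\star\le x_\star^T\Phi^{-1}x_\star\le Q$.

Let $\Omega,T,V$ be the spaces of Definition 1 at $X_\star$. We have $X_0X_0^T\preceq2X_\star X_\star^T+2\eta^2I$, with analogous bounds for $X_0^TX_0$ and $x_{0,i}^2$. The range of $I_m\otimes X_\star X_\star^T+X_\star^TX_\star\otimes I_n$ is $T$. Therefore
$$\Gamma\preceq C(P_\Omega+\eta^2I),\qquad\bar\Psi+\bar\Theta\preceq C(P_T+\eta^2I).$$
It follows that $K^{-1}\succeq c\big(I+\eta^{-2}(P_{\Omega^\perp}+P_{T^\perp})\big)$. The kernel of $P_{\Omega^\perp}+P_{T^\perp}$ is $V$, so $K\preceq C(P_V+\eta^2I)$. Thus $\lambda I+S\preceq C(AP_VA^T+\eta^2I)$, and $AP_VA^T$ has rank at most $d$. ■

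**Lemma 4:** Let $p>d$ and $\kappa>0$. There is $C=C(A,X_\star,\kappa)$ such that, for $0<\lambda\le1$ and $\|e\|^2\le\kappa\lambda$, every $\kappa$-minimizer of $L$ satisfies
$$q\le C,\qquad\mu_{d+1}[S]\le C\lambda.$$

*Proof:* Consider the semialgebraic function
$$g(\lambda)=\inf\{D(\theta,\lambda):q_\star(\theta,\lambda)\le Q\},\qquad\lambda>0.$$
It is finite by Lemma 3, since $q_\star$ is nonincreasing in $\lambda$. We always have $g(\lambda)\ge\lambda^p$. Lemma 3 with $\eta^2=\lambda$ gives $g(\lambda)\le C\lambda^{p-d}$ for $\lambda\le1$. By (S3), there is $a\in[p-d,p]$ with
$$g(\lambda)\le C\lambda^a\quad(0<\lambda\le1),\qquad g(\lambda)\ge c\lambda^a\quad(\lambda>0).$$
Away from zero, the second bound follows from $g\ge\lambda^p$ and $a\le p$.

Both $\Phi$ and $K$ are homogeneous of degree one in $\theta$. For $u=1+q_\star(\theta,\lambda)$, this gives $q_\star(u\theta,u\lambda)\le1$ and $D(u\theta,u\lambda)=u^pD(\theta,\lambda)$. Hence, for all $\theta$ and all $\lambda>0$,

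$$D(\theta,\lambda)\ge c\lambda^a\big(1+q_\star(\theta,\lambda)\big)^{-p}.\tag{16}$$

By (10) and the upper bound on $g$, a $\kappa$-minimizer satisfies $q+\log D\le a\log\lambda+C$. Together with (16) and (10), this yields
$$q-p\log(1+2q+2\kappa)\le C.$$
Thus $q\le C$, $q_\star\le C$ and $D\le C\lambda^a$.

Put $R=\mu_{d+1}[S]/\lambda$ and assume $R\ge1$. Replacing $\lambda$ by $R\lambda$ multiplies each of the first $d+1$ factors $\lambda+\mu_i[S]$ by at most $2$, and each other factor by at most $R$. It does not increase $q_\star$. Applying (16) at $R\lambda$ gives
$$c(R\lambda)^a\le D(\theta,R\lambda)\le2^{d+1}R^{p-d-1}D(\theta,\lambda)\le CR^{p-d-1}\lambda^a.$$
Since $a\ge p-d$, we obtain $R\le C$. ■

**Theorem 2 (main result):** Say that $A$ *stably recovers* $X_\star$ if, for each $\kappa>0$, there is $C=C(A,X_\star,\kappa)$ with the following property. For all $0<\lambda\le1$ and $\|e\|^2\le\kappa\lambda$, every $\kappa$-minimizer of (9) gives an estimate with

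$$\|\hat X-X_\star\|_F\le C\sqrt\lambda.\tag{17}$$

(a) For every $X_\star$ and every $p\ge d(X_\star)+1$, almost every $A$ stably recovers $X_\star$.

(b) For every $p\ge1$, almost every $A$ stably recovers all $X_\star$ with $2d(X_\star)\le p$.

*Proof:* In both cases $p>d$. Let $E$ be the span of eigenvectors of $S$ for its $p-d$ smallest eigenvalues. By Lemma 4 and (11), every unit $w\in E$ satisfies

$$\|A(\hat x-x_\star)\|+h_{\hat X}(w)\le C\sqrt\lambda.\tag{18}$$

Part (a) follows from (12) with $X'=X_\star$.

For (b), take $A$ satisfying (13). If $X_\star=0$, then $h_{X_\star}=0$ and (18) suffices. Otherwise, let $V_1$ be the orthogonal complement of $X_\star$ in $V(X_\star)$. Since $\dim V_1=d-1<p-d$, some unit $w\in E$ is orthogonal to $A(V_1)$.

Every $Z\in\mathcal B(X_\star)$ has $\|Z\|_F\le\|X_\star\|_F$. It therefore equals $\zeta X_\star+Z_1$ with $|\zeta|\le1$ and $Z_1\in V_1$. Since $\hat X\in\mathcal B(\hat X)$,
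$$h_{X_\star}(w)\le|w^TAx_\star|\le h_{\hat X}(w)+\|A(\hat x-x_\star)\|\le C\sqrt\lambda.$$
Now (13) and (18) give (17). ■

Without noise, the estimates converge to $X_\star$ as $\lambda\downarrow0$. If $\|e\|\le\sigma\le1$, the choice $\lambda=\sigma^2$ gives error $O(\sigma)$. Since $d\le s$, part (a) covers every $p$ allowed by (3).

The two counts cannot be improved by any other method.

**Theorem 3:** Let $\mathcal M_k=\{X:d(X)\le k\}$ with $1\le k<nm$, and let $e=0$.

(a) If $p\le k$, no measurable function of $(A,y)$ recovers each member of $\mathcal M_k$ for almost every $A$.

(b) If $p<2k\le nm$, no $A$ is injective on $\mathcal M_k$.

*Proof:* The class $\mathcal M_k$ contains all matrices with at most $k$ nonzero entries. For (a), suppose such a decoder exists and take two distinct coordinate subspaces of dimension $p$. By Fubini's theorem, some $A$ maps both bijectively onto $\mathbb R^p$ while the decoder is correct almost everywhere on each. Almost every $y$ has different preimages in the two subspaces, a contradiction.

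For (b), $A$ has a nonzero null vector with at most $2k$ nonzero entries. This vector is a difference of two members of $\mathcal M_k$. ■

## IV. Algorithm Derivation

This section derives a majorization-minimization algorithm and shows that an exact global minimum is not needed for recovery. Much as in [1, Theorem 3], a small barrier is added:

$$J(\theta)=L(\theta)+\tau b(\theta),\qquad b(\theta)=\sum_{P\in\{\Gamma,\Psi,\Theta\}}\mathrm{Tr}[P+P^{-1}],\qquad\tau>0.\tag{19}$$

Since $L\ge p\log\lambda$, the sublevel sets of $J$ are compact subsets of the positive definite domain.

### A. Updating Rules

*1) Update $x$:* Compute $\hat x$ from (5). Fixing $x=\hat x$ in (6) majorizes $q$ by a constant plus $\sum_P\mathrm{Tr}[F_PP^{-1}]$, where
$$F_\Gamma=\mathrm{Diag}[\hat x_i^2],\qquad F_\Psi=\hat X\hat X^T,\qquad F_\Theta=\hat X^T\hat X.$$

*2) Update $\theta$:* Put $\Xi=\bar\Psi+\bar\Theta$. The identity
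$$\xi^TK\xi=\min_{\xi_1+\xi_2=\xi}\big(\xi_1^T\Gamma\xi_1+\xi_2^T\Xi\xi_2\big)$$
shows that $K$ is matrix-concave in $\theta$. Hence $\log D$ is concave and is majorized by its tangent, as in SBL [20].

The gradient of $\log D$ has three positive semidefinite components. Let $G=KA^T(\lambda I+S)^{-1}AK$, and partition $\Xi^{-1}G\Xi^{-1}$ into $n\times n$ blocks $H_{ij}$. Then $W_\Gamma$ is the diagonal part of $\Gamma^{-1}G\Gamma^{-1}$, $W_\Psi=\sum_iH_{ii}$, and $(W_\Theta)_{ij}=\mathrm{Tr}[H_{ij}]$.

Set $\tilde F_P=F_P+\tau I$ and $\tilde W_P=W_P+\tau I$. Up to a constant, the resulting majorizer of $J$ is $\sum_P\mathrm{Tr}[\tilde F_PP^{-1}+\tilde W_PP]$. It is strictly convex, and its minimizer is

$$P^+=\tilde W_P^{-1/2}\big(\tilde W_P^{1/2}\tilde F_P\tilde W_P^{1/2}\big)^{1/2}\tilde W_P^{-1/2}.\tag{20}$$

**Algorithm 1**

- Step 1: Initialize $\theta=\theta(X_0,\eta)$ using (15).
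- Step 2: Compute $\hat x$ from (5), and form $F_P$ and $W_P$.
- Step 3: Update $\Gamma,\Psi,\Theta$ by (20), and return to Step 2.

### B. Convergence Analysis

There is a cost level, independent of $\lambda$, below which every stationary point is accurate.

**Theorem 4:** Fix $X_\star$. For almost every $A$ there are $\epsilon_0\in(0,1)$ and $C$ with the following property. Let $0<\lambda\le\epsilon_0$ and $\|e\|\le\epsilon_0\sqrt\lambda$. For all sufficiently small $\tau$, depending also on $\lambda$ and $e$, every stationary point of $J$ with $J\le\log\epsilon_0$ satisfies (17).

*Proof:* Take $A$ satisfying (12) with $X'=X_\star$. Put
$$\nu=\lambda\,\mathrm{Tr}[(\lambda I+S)^{-1}]\in(0,p],\qquad v=(y-A\hat x)/\sqrt\lambda,$$
so that $\|v\|^2\le q$. Call $(\epsilon,\lambda,e)$ *exceptional* if $0<\lambda\le\epsilon<1$, $\|e\|\le\epsilon\sqrt\lambda$, and for arbitrarily small $\tau$ some stationary point satisfies

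$$q+\tau b\le2p\lambda^{-1/2},\qquad D\le\epsilon,\qquad\big(q\ge1/\epsilon\ \text{ or }\ \nu\le\epsilon\big).\tag{21}$$

It suffices to find $\epsilon_0$ that occurs in no exceptional triple. Indeed, $J\le\log\epsilon_0$ and $D\ge\lambda^p$ imply the first two conditions of (21). For small $\tau$ the third must then fail. This gives $q<1/\epsilon_0$ and $\mu_p[S]\le p\lambda/\epsilon_0$, and (17) follows from (11) and (12).

*Selection.* Suppose that every $\epsilon$ occurs in an exceptional triple. Select $\lambda$ and $e$ semialgebraically in $\epsilon$. By (S3), $\lambda(\epsilon)$ is strictly increasing near zero, so $\lambda$ can serve as the parameter. Then $\epsilon(\lambda)\to0$ and $e(\lambda)=o(\sqrt\lambda)$. By (S3), $\sqrt\lambda\,e'(\lambda)\to0$.

For each small $\lambda$, (S2) shows that (21) has a stationary solution for all small $\tau$. Select one as a semialgebraic function $\theta(\lambda,\tau)$, using identity matrices where none exists.

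For almost every $\lambda$ and all small $\tau$, this selection is $C^1$. By stationarity, its derivatives do not contribute to the total derivatives of $J$. Thus

$$\tau\partial_\tau(q+\log D+\tau b)=\tau b,\tag{22}$$
$$\lambda\partial_\lambda(q+\log D+\tau b)=\nu-\|v\|^2+2\sqrt\lambda\,v^Te'.\tag{23}$$

Stationarity along the ray $u\mapsto u\theta$ also gives

$$\big|q-\|v\|^2-p+\nu\big|\le\tau b.\tag{24}$$

*The limit $\tau\downarrow0$.* For fixed $\lambda$, the functions $q,D,\nu,v,\tau b$ are bounded and semialgebraic in $\tau$. They have limits, which are semialgebraic in $\lambda$ and are denoted by bars. Since $D\ge\lambda^p$, (S3) shows that the left side of (22) tends to zero. Hence $\tau b\to0$ for almost every $\lambda$.

Apply Lemma 1 to $q-\bar q$, $D-\bar D$ and $\tau b$. For almost every $\lambda$, their $\lambda$-derivatives tend to zero with $\tau$. Equations (23) and (24) become

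$$\lambda\bar q'+\lambda\bar D'/\bar D=\bar\nu-\|\bar v\|^2+2\sqrt\lambda\,\bar v^Te',\qquad\bar q=\|\bar v\|^2+p-\bar\nu.\tag{25}$$

*The limit $\lambda\downarrow0$.* Since $0<\bar D\le\epsilon(\lambda)\to0$, (S3) gives $\lambda\bar D'/\bar D\to a_1>0$.

If $\bar q$ is unbounded, then (21) gives $\bar q\sim c\lambda^{-a_2}$ with $0<a_2\le1/2$. Dividing the first equation of (25) by $\bar q$ and taking limits yields $a_2=1$, which is impossible.

Thus $\bar q$ and $\bar v$ are bounded, and $\lambda\bar q'\to0$. For small $\lambda$ we have $\bar q<1/\epsilon$, so (21) forces $\bar\nu\le\epsilon\to0$. Now (25) gives $a_1=-\lim\|\bar v\|^2\le0$, a contradiction. ■

**Theorem 5:** The iterates of Algorithm 1 remain in a compact subset of the domain, and all their cluster points are stationary for $J$.

Moreover, fix $X_\star$ and $p\ge d(X_\star)+1$. For almost every $A$ there is $\eta_0>0$ such that, if
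$$\|X_0-X_\star\|_F\le\eta\le\eta_0,\qquad0<\lambda\le\eta^2,\qquad\|e\|\le\epsilon_0\sqrt\lambda,$$
and $\tau$ is sufficiently small, then every cluster point satisfies (17). Here $\epsilon_0$ and $C$ are those of Theorem 4.

*Proof:* The majorizer touches $J$ at the current point, so their gradients agree there. Each update therefore decreases $J$, strictly unless the point is stationary. The iterates stay in a compact sublevel set, and their costs converge. The update map is continuous, so a cluster point and its image have the same cost. The cluster point is thus stationary.

By Lemma 3 and (10), the initial cost is at most
$$2Q+2+\log\big(C\eta^{2(p-d)}\big)+\tau b(\theta(X_0,\eta)).$$
Choose $\eta_0\le\sqrt{\epsilon_0}$ so that the terms without $\tau$ total at most $\log\epsilon_0-1$. For small $\tau$, the initial cost is then at most $\log\epsilon_0$. Theorem 4 applies to every cluster point. ■

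The radius $\eta_0$ does not shrink with $\lambda$. Unlike [9], this result needs no restricted isometry and no knowledge of the rank or sparsity, but it gives no convergence rate.

## V. Examples

Table I evaluates the conditions for recovering one fixed matrix. The entries come from the formulas, and no simulations are reported. All blocks are assumed to have no zero entry, and the blocks in the last row share no row or column. The column for [7] uses the row- and column-sparse model with $(r,k_1,k_2)$ given.

**TABLE I. Smallest number of measurements allowed by each condition**

| Matrix | Condition (3) | Known model [7] | Theorem 2(a) |
|---|---|---|---|
| $50\times50$, one $10\times10$ block of rank 4 | 201 | 66 | 65 |
| $1000\times1000$, one $100\times100$ block of rank 2 | 10001 | 398 | 397 |
| $1000\times1000$, ten $50\times50$ blocks of rank 1 | 25001 | 9902 | 991 |

The first row is the default matrix model in the experiments of [1]. The same cost (9) applies to all three rows without being told which structure is present.

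## VI. Conclusion

Replacing two separate log-determinants by one built on the intersection of the tangent spaces allows nonseparable regularization to exploit sparsity and low rank jointly. The measurement requirement drops from $\max\{s,mr\}+1$ to $d+1$ for one matrix, and $2d$ measurements suffice for all matrices at once. Both counts are optimal for $\mathcal M_d$, and the error is linear in the noise level. Explicit constants, structured measurement operators and efficient initialization are not addressed here.
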